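# A sharp threshold for quantum advantage in spiked sparse random Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Hamiltonians with $m=\mathrm{poly}(n)$ non-local Pauli terms were recently shown to be classically simulable, even when an added Pauli spike drives their spectrum through a transition at strength $\lambda=1$. We show that this point is a sharp threshold for quantum advantage once the spike may be any traceless Hamiltonian of bounded sparsity and norm at most $\lambda$, chosen independently of the random terms. For $\lambda<1$, we compute amplitudes, partition functions and fixed-order correlation functions classically in polynomial time. The algorithm reaches any inverse-polynomial accuracy, at times and inverse temperatures up to $m^{1/5}$. For $\lambda\ge1$, return amplitudes are BQP-hard for worst-case spikes and typical random terms. For black-box spikes at accuracy $m^{-1/3}$, the polynomial degree of the classical cost diverges as $(1-\lambda)^{-1/2}$. The advantage does not require an interacting spike. With only time-dependent single-qubit fields, the dynamics is again classically easy for $\lambda<1$. For $\lambda>1$, almost every instance runs all quantum circuits of size $n^{c}$, for a constant $c>0$, under pulses that do not depend on the instance.

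## 1 Introduction

It is largely unknown whether quantum computers outperform classical ones on typical many-body Hamiltonians. Recent progress has favored classical algorithms. Local thermal expectation values of the Sachdev–Ye–Kitaev model can now be computed in polynomial time at every constant temperature [3], following [4, 5]. Ding, King and Schuster [1] obtained an especially efficient algorithm for the sparse Pauli model of Chen et al. [2],

$$H=\frac1{\sqrt m}\sum_{i=1}^m J_iP_i, \tag{1}$$

where the $P_i$ are independent uniform $n$-qubit Pauli operators and the $J_i$ are independent uniform signs. These algorithms compute the mean behavior of a model and then correct it for the given instance.

A natural place for this strategy to fail is a phase transition. To test this, Ref. [1] added a Pauli spike $\lambda Q$ to (1), which opens a spectral gap at $\lambda=1$. Their algorithm was unaffected. They asked how far the strategy extends, and which physical phenomena escape it.

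In this work we answer both questions for the spiked model

$$H_\lambda(t)=\lambda Q(t)+H, \tag{2}$$

with a general traceless spike of norm at most one. We first show that, at times polynomially small compared with $m$, instance-dependent corrections are never the obstacle. For any experiment, they reduce to polynomially many evaluations of the mean behavior. We then determine the complexity of the mean behavior, and find that it changes exactly at $\lambda=1$. Below this value, it is classically computable for every static spike of bounded sparsity. From this value on, it is as hard as quantum computation.

Above the threshold, the random Hamiltonian can itself supply the computational power. Let the spike be a time-dependent magnetic field. The field alone creates no entanglement, and $H$ alone is covered by [1]. For $\lambda>1$, the two together form a universal quantum computer. The random terms shift the energies of protected states by a self-averaging amount that is nonlinear in the field, and this shift is an entangling interaction.

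Our setting is semi-random. As in [1], the spike and probes are arbitrary but independent of $H$, and the guarantees hold for typical $H$. We do not prove hardness when the spike is also random.

## 2 Main results

### 2.1 The spiked model and its observables

Throughout, $n\le m\le\mathrm{poly}(n)$ and $n$ is sufficiently large. We write $N=2^n$, $\tau=\mathrm{Tr}/N$ and $\|A\|_2=\tau(A^\dagger A)^{1/2}$. Runtimes count arithmetic operations, as in [1].

A *spike* is a traceless Hermitian operator $Q(t)=\sum_\alpha b_\alpha(t)W_\alpha$ with $\|Q(t)\|\le1$. It has polynomially many terms, and its coefficients are piecewise constant with polynomially many pieces. Each $W_\alpha$ maps a computational basis state to an efficiently computable multiple, of modulus at most one, of a single basis state. The *weight* of the spike is $K=\sum_\alpha\sup_t|b_\alpha(t)|$. Sums of Pauli operators are spikes. So are static $d$-sparse matrices, with $K\le d$.

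Let $U(t)$ be the propagator of (2), and let $A(t)=U(t)^\dagger AU(t)$. We consider:

1. The spectral amplitude $\tau(U(t))$ and the return amplitude $\langle x|U(t)|x\rangle$ of a basis state.
2. Correlation functions $\mathrm{Tr}(\rho A_1(t_1)\cdots A_k(t_k))$ of a fixed number of Pauli operators, where $\rho$ is maximally mixed or a basis state. These include expectation values after a quench, and time-ordered and out-of-time-order correlators.
3. For static spikes, the partition function to relative error, and the same correlation functions in the Gibbs state.

A quantum computer estimates 1 and 2 in polynomial time at every fixed $\lambda$ [6].

We call an observable *hard on average* for a complexity class if the class reduces, in randomized polynomial time, to any algorithm with the following guarantee. For every spike and time, the algorithm is accurate with probability at least $3/4$ over $H$ and its own coins.

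### 2.2 The threshold for static spikes

**Theorem 1 (Classical algorithm below the threshold).** *Fix $\lambda<1$, $K$ and $k$. Consider any static spike of weight at most $K$, any $t,\beta\le m^{1/5}$, and any $\varepsilon,\delta\ge1/\mathrm{poly}(n)$. Observables 1–3 can be computed classically to accuracy $\varepsilon$, with probability $1-\delta$ over $H$ and the algorithm's coins, in time*
$$\mathrm{poly}(n)\,(m/\varepsilon\delta)^{C/\sqrt{1-\lambda}},$$
*where $C$ depends only on $K$ and $k$.*

For a single Pauli spike, Ref. [1] is faster and reaches smaller errors, at times $o(n/\log n)$. Theorem 1 allows a spike that is itself a BQP-hard Hamiltonian. It also reaches any polynomial time when $m$ is a large enough polynomial.

**Theorem 2 (Hardness at and near the threshold).** *Consider static 8-sparse spikes.*

*(a) Fix $\lambda\ge1$ and $c>0$. At times $t\le n^c$ and accuracy $n^{-c}$, the return amplitude is BQP-hard on average, and the spectral amplitude is DQC1-hard on average.*

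*(b) There are constants $\lambda_0<1$ and $c_0>0$ such that the following holds for each fixed $\lambda\in[\lambda_0,1)$. At times $O(\log m)$ and accuracy $\varepsilon=m^{-1/3}$, a classical algorithm for the return amplitude with black-box access to the spike needs $\varepsilon^{-c_0/\sqrt{1-\lambda}}$ queries, even for typical $H$.*

The algorithm of Theorem 1 uses only black-box access. At this accuracy, the classical query cost is therefore $\varepsilon^{-\Theta(1/\sqrt{1-\lambda})}$, while the quantum exponent does not depend on $\lambda$. The degree of the quantum speedup diverges with critical exponent $1/2$. The hard spikes agree with the Pauli spike of [1] outside an inverse-polynomial fraction of the Hilbert space.

### 2.3 The threshold for single-qubit fields

Let $w=\lfloor\min(n,m^{1/15})\rfloor$, and apply a field to $w$ qubits:

$$Q(t)=\frac1w\sum_{j=1}^w\vec b_j(t)\cdot\vec\sigma_j,\qquad|\vec b_j(t)|\le1. \tag{3}$$

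**Theorem 3 (Universality of typical instances).**

*(a) Fix $\lambda<1$. For every field (3), observables 1 and 2 at times $t\le m^{1/5}$ can be computed classically in polynomial time, with any inverse-polynomial accuracy and failure probability. The same holds for every time-dependent spike of bounded weight with $\|Q(t)\|_2\le(1-\lambda)/4$.*

*(b) Fix $\lambda>1$ and a finite gate set consisting of single-qubit gates and CZ. Each circuit $\mathcal C$ of at most $\sqrt w$ gates can be efficiently compiled into a field (3) of duration $O(w^{5/2})$, without reference to $H$. For all but a $2^{-w/2}$ fraction of instances $H$, and all such circuits simultaneously,*
$$\overline{\langle0^n|Z_1(t)|0^n\rangle}=(1-\lambda^{-2})^2\,\langle0|\mathcal C^\dagger Z_1\mathcal C|0\rangle+o(1).$$
*The bar is an average over the final $w$ units of time. In particular, the magnetization of one qubit is BQP-hard on average at constant accuracy.*

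| Spike | $\lambda<1$ | $\lambda=1$ | $\lambda>1$ |
|---|---|---|---|
| Static, bounded sparsity | classical | BQP-hard | BQP-hard |
| Driven single-qubit fields | classical | open | BQP-hard |

*Table 1: Complexity of the real-time observables for typical $H$, at times up to $m^{1/5}$.*

Entangling Hamiltonians with local control have long been known to be universal [7, 8], through pulses designed from the couplings. Bremner et al. [8] conjectured that generic many-body Hamiltonians cannot be used efficiently, because too many couplings must be switched off. Our pulses need no knowledge of the couplings, and part (b) also holds when $H$ is a Gaussian (GUE) matrix.

### 2.4 Instance-dependent corrections for arbitrary experiments

An *experiment of duration $T$* is a function of a Hermitian matrix $X$ of the form

$$F(X)=\mathrm{Tr}\big(\rho\,A_0e^{-it_1(B_1+X)}A_1\cdots e^{-it_k(B_k+X)}A_k\big), \tag{4}$$

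or an average of such functions. Here $\rho$ is any state, $\|A_j\|\le1$, the $B_j$ are any Hermitian matrices, the $t_j$ are real with $\sum_j|t_j|\le T$, and $k$ is unrestricted.

Let $s$ be a standard semicircular element, free from all $n$-qubit operators (Appendix A). For $R\subseteq[m]$, put $H_R=m^{-1/2}\sum_{i\in R}J_iP_i$. Let $F_R$ be the value of the experiment at $H_R+\sqrt{1-|R|/m}\;s$. Define

$$\hat F_r=\sum_{|S|\le r}\ \sum_{R\subseteq S}(-1)^{|S|-|R|}F_R. \tag{5}$$

**Theorem 4 (Expansion about the mean).** *There is an absolute constant $C$ such that, for every experiment independent of $H$ of duration $1\le T\le m^{1/4}$, and every $0\le r<m$,*
$$\big(\mathbb E|F(H)-\hat F_r|^2\big)^{1/2}\le C\big(T^2/\sqrt m\big)^{r+1}+C(3m)^{r+1}2^{-n/2}.$$

Suppose $T\le m^\gamma$ with $\gamma<1/4$, and $\varepsilon,\delta\ge1/\mathrm{poly}(n)$. The least sufficient $r$ then uses $O((\varepsilon^2\delta)^{-1/(1-4\gamma)})$ values $F_R$. As $\gamma\to0$, this is the quadratic scaling found in [1], whose origin they expected to be general. It counts evaluations of the mean behavior in every experiment. Theorems 1–3 determine when those evaluations are tractable.

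## 3 Our algorithms and reductions

### 3.1 An ellipse that the spectral parameter cannot enter

For a static spike $B=\lambda Q$, the mean resolvent of $B+s$ at energy $z$ is $(\omega-B)^{-1}$, where

$$z=\omega+\tau\big((\omega-B)^{-1}\big). \tag{6}$$

This is the subordination formula of Pastur and Biane [9, 10]. Long times correspond to $z$ near the real axis. The complexity depends on how close $\omega$ then comes to the spectrum of $B$.

The key observation is that every traceless $B$ of norm at most $\lambda$ obeys
$$|\omega-\lambda|+|\omega+\lambda|\ge2 .$$
For $\lambda<1$, this keeps $\omega$ outside an ellipse with foci $\pm\lambda$. Such ellipses are exactly the curves that govern Chebyshev approximation on $[-\lambda,\lambda]$. The resolvent is therefore close to a polynomial in $B$ of degree $O(\log(1/\varepsilon)/\sqrt{1-\lambda})$, however long the evolution. At $\lambda=1$ the ellipse collapses onto the spectrum.

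For driven spikes, $\omega$ becomes a matrix indexed by time. We replace the ellipse by a bound on $\|\omega^{-1}\|$ with the same threshold.

### 3.2 Classical algorithm

The algorithm has four steps.

1. Use (5) to reduce the observable to polynomially many free values.
2. Write each propagator in terms of resolvents.
3. Solve for $\omega$ by Newton's method, and evaluate products of resolvents by recursion.
4. Estimate all traces needed in Step 3 by sampling low-degree polynomials in the spike.

Thermal observables reduce to real-time ones, because the Gibbs state below the threshold has polynomially bounded density relative to the maximally mixed state.

Step 4 is the familiar low-degree simulation of sparse matrix functions [11, 12]. Recursions like that of Step 3 appear in the study of Wigner matrix dynamics [13, 14].

### 3.3 Hardness

For static spikes with $\lambda\ge1$, the point $\omega$ can approach the spectrum through the gap found in [1]. We hide a circuit there, using a cyclic clock as in the hardness proof for matrix inversion [15].

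For fields, we use outliers of the Baik–Ben Arous–Péché type [16, 17]. A rare state of spike energy $x>1$ gives an eigenstate of energy close to $x+1/x$, outside the continuum. We polarize most qubits to reach this regime, and apply weak fields $V$ to the rest. Those qubits then evolve under approximately $(x+V)+(x+V)^{-1}$, whose quadratic term couples them.

## 4 Discussion

The transition studied in [1] is invisible to a single Pauli spike, whose resolvent is an explicit function. For general spikes it separates classical from quantum complexity, assuming $\mathrm{BQP}\ne\mathrm{BPP}$. What escapes the expansion about the mean is a small set of states that the random terms cannot mix with the rest.

Several questions remain. Our classical algorithm is limited to times $m^{1/5}$ and inverse-polynomial accuracy. Our hardness results concern real-time observables only. We have not located the threshold for driven spikes with large $\|Q(t)\|_2$, or settled the field model at $\lambda=1$. It would also be valuable to prove hardness for a natural distribution of spikes.

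# Appendices

# Part I. Reduction to the free model

## A Preliminaries

### A.1 The Fock space

Let $\mathcal E$ be the space $M_N$ of $N\times N$ matrices with inner product $\tau(A^\dagger B)$. Let $\mathcal F=\bigoplus_{j\ge0}\mathcal E^{\otimes j}$, and let $P_0$ project on its vacuum. On $\mathcal F\otimes\mathbb C^N$, a matrix $A$ acts as
$$P_0\otimes A+\tilde A\otimes I,$$
where $\tilde A$ multiplies the first tensor factor from the left and annihilates the vacuum. Let $\ell$ prepend the unit vector $I\in\mathcal E$, and put $s=\ell+\ell^\dagger$.

Write $E(Y)\in M_N$ for the compression of $Y$ to the vacuum. Free values of experiments are computed with $\mathrm{Tr}(\rho E(\cdot))$, and $\tau$ extends as $\tau\circ E$. Since $\ell^\dagger A\ell=\tau(A)$, the compression of a word is a sum over non-crossing pairings of its letters $s$. Thus $s$ is semicircular and free from $M_N$ [18].

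### A.2 Resolvents

Let $D\in M_L$ satisfy $\operatorname{Im}D\ge\eta$, where $0<\eta\le1$. Let $\mathbf B=\mathrm{diag}(B_1,\dots,B_L)$ have Hermitian blocks in $M_N$. The maps $E$ and $\tau$ act blockwise. Define
$$\mathbf R=(D-\mathbf B-s)^{-1},\qquad M=E(\mathbf R),\qquad g=\tau(M)\in M_L,\qquad\omega=D-g .$$
The case $\operatorname{Im}D\le-\eta$ follows by taking adjoints.

For several such resolvents and matrices $\mathbf A_j\in M_L\otimes M_N$, put $M_{[i,j]}=E(\mathbf R_i\mathbf A_i\cdots\mathbf A_{j-1}\mathbf R_j)$. Pairing the first letter $s$ gives

$$E(s\,\mathbf R_1\mathbf A_1\cdots\mathbf R_k)=\sum_{j=1}^k\tau(M_{[1,j]})\,M_{[j,k]} . \tag{7}$$

This holds as a power series for large $D_j$, and in general by analytic continuation. The case $k=1$ gives

$$M=(\omega-\mathbf B)^{-1},\qquad D=\Phi(\omega):=\omega+\tau\big((\omega-\mathbf B)^{-1}\big). \tag{8}$$

Since $\operatorname{Im}g\le0$, we have $\operatorname{Im}\omega\ge\eta$. Taking imaginary parts in (8),

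$$-\operatorname{Im}g=\tau\big(M^\dagger(\operatorname{Im}\omega)M\big). \tag{9}$$

When $L=1$ we write $D=z$. Every solution $\omega$ of (6) in the upper half-plane then satisfies

$$\tau\big(|\omega-B|^{-2}\big)=1-\operatorname{Im}z/\operatorname{Im}\omega<1 . \tag{10}$$

This solution is unique. Two solutions obey $(\omega_1-\omega_2)(1-\tau(M_1M_2))=0$, and $|\tau(M_1M_2)|<1$ by (10).

Substituting $\mathbf R_1=M_1+M_1(s-g_1)\mathbf R_1$ and using (7) gives, for $k\ge2$,

$$M_{[1,k]}=M_1\Big(\mathbf A_1M_{[2,k]}+\sum_{j=2}^k\tau(M_{[1,j]})M_{[j,k]}\Big). \tag{11}$$

Define $\mathcal S_{ij}(y)=y-\tau(M_iyM_j)$ on $M_L$. Applying (11) to the chain $\mathbf R_i\,c\,\mathbf R_j$ with $c\in M_L$ shows that

$$\mathcal S_{ij}^{-1}(c)=c+\tau(\mathbf R_i\,c\,\mathbf R_j),\qquad\text{so}\qquad\|\mathcal S_{ij}^{-1}\|\le2\eta^{-2}. \tag{12}$$

In particular, (12) bounds the inverse of $\Phi'(\omega)=\mathcal S_{11}$.

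## B Expansion about the mean

Duhamel's formula bounds the derivatives of an experiment at every Hermitian $X$:

$$|F^{(p)}(X)[V_1,\dots,V_p]|\le T^p\prod_j\|V_j\| . \tag{13}$$

Let $G=N^{-1}\sum_Pg_PP$ be a GUE matrix, where $P$ runs over the $N^2$ Pauli operators and the $g_P$ are independent standard Gaussians. We use the standard fact that $\mathbb Ee^{c\|G\|}$ is bounded uniformly in $N$ for each $c$.

### B.1 From Gaussian to free

The next lemma is an interpolation argument in the spirit of [19, 20].

**Lemma 5.** *Every experiment of duration $T$ satisfies $|\mathbb EF(G)-F(s)|\le6T^3/N$.*

*Proof.* Add an idle, maximally mixed qubit. Let $G'$ be an independent GUE matrix of dimension $2N$, and put $X_u=\sqrt u\,G\otimes I+\sqrt{1-u}\,G'$.

By Gaussian integration by parts, $\frac d{du}\mathbb EF(X_u)$ is half the difference of the averages of $F''(X_u)[V,V]$ for $V$ distributed as $G\otimes I$ and as $G'$. This second derivative is an integral, of total weight at most $T^2$, of terms $\mathrm{Tr}(\rho Y_1VY_2VY_3)$ with contractions $Y_j$. The two averages of $VY_2V$ differ by
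$$\sum_{\sigma\in\{X,Y,Z\}}\tau(\sigma Y_2)\,\sigma ,$$
where $\sigma$ acts on the added qubit.

Each $\tau(\sigma Y_2)$ has mean zero, because the law of $Y_2$ is invariant under unitaries on that qubit. It is also a $(T/N)$-Lipschitz function of the Gaussian coefficients, because its variation is at most $T$ times the $\|\cdot\|_2$ norm of the variation of $X_u$. The Poincaré inequality gives $\mathbb E|\tau(\sigma Y_2)|^2\le2T^2/N^2$.

Doubling the dimension therefore changes $\mathbb EF$ by at most $3T^3/N$. We sum this bound over repeated doublings. The limit is $F(s)$, by asymptotic freeness [18] and dominated convergence of the Dyson series. ∎

### B.2 Proof of Theorem 4

The proof combines Lindeberg replacement, used for this model in [2], with the Hoeffding decomposition [21].

Put $a=m^{-1/2}$, $X_i=J_iP_i$ and $\zeta=T^2/\sqrt m\le1$. Let $\phi(y_1,\dots,y_m)=F(\sum_iy_i)$. We use four commuting families of operations on the variable $y_i$:

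- $\mathsf V_i$ evaluates at $aX_i$.
- $\mathsf P_i$ averages over an independent copy of $aX_i$.
- $\mathsf G_i$ averages over $aG$.
- $\Lambda_i$ differentiates at zero in the direction $aX_i$.

Set $\Gamma_i=\mathsf V_i-\mathsf P_i-\Lambda_i$ and $\mathsf M_i=\mathsf P_i-\mathsf G_i$. A set as subscript denotes a product.

The first three tensor moments of $X_i$ and $G$ agree. By Taylor's formula, $\Lambda_i$, $\Gamma_i$ and $\mathsf M_i$ are integrals of derivatives of orders one, two and four. By (13), they contribute factors at most $aT$, $(aT)^2$ and $C(aT)^4$, and these factors multiply over distinct indices.

A factor $\Lambda_i$ gives a further gain. If a linear functional satisfies $|\Psi(V)|\le\|V\|$ on Hermitian matrices, then

$$\mathbb E|\Psi(X_i)|^2\le2/N . \tag{14}$$

Indeed, its real and imaginary parts have the form $\mathrm{Tr}(YV)$ with $Y$ of trace norm at most one, and $\mathbb E\,\mathrm{Tr}(YP_i)^2=\mathrm{Tr}(Y^2)/N$.

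Let $S,S'$ be disjoint sets of sizes $j,u$, and apply $\mathsf V$, $\mathsf P$ or $\mathsf G$ to each remaining variable. Expanding $\mathsf V-\mathsf P=\Gamma+\Lambda$ and using $aT\le1$ gives

$$\big\|(\mathsf V-\mathsf P)_S\,\mathsf M_{S'}\,\phi\big\|_{L^2}\le\Big[(aT)^{2j}+\sqrt{2/N}\,(2aT)^j\Big]\big(Ca^4T^4\big)^u . \tag{15}$$

The Hoeffding decomposition is the orthogonal sum $F(H)=\sum_S(\mathsf V-\mathsf P)_S\mathsf P_{S^c}\phi$. Let $F^{>r}$ be its part with $|S|>r$. Then
$$\|F^{>r}\|_{L^2}^2\le\sum_{|S|=r+1}\big\|(\mathsf V-\mathsf P)_S\mathsf V_{S^c}\phi\big\|_{L^2}^2 ,$$
because the right side counts a component of size $j$ exactly $\binom j{r+1}$ times. By (15),
$$\|F^{>r}\|_{L^2}\le\zeta^{r+1}+\sqrt{2/N}\,(2T)^{r+1}.$$

Now define $F^G_r=\sum_{|S|\le r}(\mathsf V-\mathsf G)_S\mathsf G_{S^c}\phi$. Expanding $\mathsf P=\mathsf G+\mathsf M$ gives
$$F(H)-F^{>r}-F_r^G=\sum_{|S|\le r<|S|+|S'|}(\mathsf V-\mathsf P)_S\,\mathsf M_{S'}\,\mathsf G_{(S\cup S')^c}\,\phi ,$$
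where $S$ and $S'$ are disjoint. Terms with different $S$ are orthogonal. By (15), the norm of the sum is at most
$$\sum_{j\le r}\ \sum_{u>r-j}\frac{(C\zeta^2)^u}{u!\sqrt{j!}}\Big[\zeta^j+\sqrt{2/N}\,(2T)^j\Big]\le C'\Big[\zeta^{r+1}+N^{-1/2}(2T)^r\Big].$$

Finally, $F_r^G$ is the sum (5) with $G$ in place of $s$. It has at most $(3m)^r$ terms. By Lemma 5, each changes by at most $6T^3/N\le6m/N$ when $G$ is replaced by $s$. ∎

### B.3 Concentration

**Lemma 6.** *For an experiment of duration $T$ and any $\epsilon>0$,*
$$\Pr\big(|F(H)-\mathbb EF(H)|>\epsilon\big)\le4e^{-c\epsilon^2m/T^4}+8T^2/(N\epsilon^2).$$

*Proof.* Write $F(H)-\mathbb EF(H)=\sum_i\mathsf V_{<i}(\Gamma_i+\Lambda_i)\mathsf P_{>i}\,\phi$. The $\Gamma$ terms form a martingale with increments at most $T^2/m$, so Azuma's inequality applies. The $\Lambda$ terms form a martingale with variance at most $2T^2/N$ by (14), so Chebyshev's inequality applies. ∎

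# Part II. Below the threshold

## C Low-degree approximation of the mean resolvent

**Lemma 7 (Static spikes).** *Let $B$ be traceless with $\|B\|\le\lambda<1$. For every non-real $z$,*
$$|\omega-\lambda|+|\omega+\lambda|\ge2 .$$

*Proof.* By (10) and Jensen's inequality, $\tau|\omega-B|\ge1$. The convex function $x\mapsto|\omega-x|$ lies below its chord on $[-\lambda,\lambda]$. Since $\tau(B)=0$, the chord has mean $(|\omega-\lambda|+|\omega+\lambda|)/2$. ∎

Write $\omega=\lambda(v+v^{-1})/2$ with $|v|>1$. The generating function of the Chebyshev polynomials $T_j$ gives

$$(\omega-B)^{-1}=\frac{2}{\lambda(v-v^{-1})}\Big(1+2\sum_{j\ge1}v^{-j}\,T_j(B/\lambda)\Big). \tag{16}$$

Lemma 7 says that $\lambda\cosh(\log|v|)\ge1$. Hence $\log|v|\ge\operatorname{arccosh}(1/\lambda)\ge\sqrt{2(1-\lambda)}$.

**Lemma 8 (Driven spikes).** *Suppose the blocks of $\mathbf B$ are traceless, with $\|B_j\|\le\lambda<1$ and $\|B_j\|_2\le(1-\lambda)/3$. Whenever $\operatorname{Im}D>0$, we have $\|\omega^{-1}\|<2/(1+\lambda)$.*

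*Proof.* We first show that $\|g\|<1$. Choose unit singular vectors with $gv=\mu u$ and $g^\dagger u=\mu v$, where $\mu=\|g\|$. Then
$$\langle v,gv\rangle=\mu\langle v,u\rangle=\langle u,gu\rangle .$$
Let $-y\le0$ be the imaginary part of this number. Equation (9) and the operator Cauchy–Schwarz inequality give $-\operatorname{Im}g\ge g^\dagger(\operatorname{Im}\omega)g$. Evaluating on $v$,
$$y\ge\mu^2\langle u,(\operatorname{Im}D-\operatorname{Im}g)u\rangle\ge\mu^2(\eta+y).$$
Thus $\mu<1$.

Put $h=\omega^{-1}$. Since $M=h+h\mathbf Bh+h\mathbf BM\mathbf Bh$ and $\tau(\mathbf B)=0$, we have $g=h+h\,\tau(\mathbf BM\mathbf B)\,h$. Therefore
$$\|h\|\le1+\|h\|^2\,\|M\|\,(1-\lambda)^2/9 .$$
Suppose that $\|h\|$ equals $\kappa=2/(1+\lambda)$. The Neumann series gives $\|M\|\le2/(1-\lambda)$. The last display then reads $\kappa(1-\lambda)/2\le2\kappa^2(1-\lambda)/9$, which is false because $\kappa\le2$.

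Along the path $D+iy$, the norm $\|h\|$ is continuous and tends to zero as $y\to\infty$. It never equals $\kappa$, so it is always smaller. ∎

In this case the Neumann series

$$(\omega-\mathbf B)^{-1}=\sum_{j\ge0}\omega^{-1}(\mathbf B\omega^{-1})^j \tag{17}$$

converges with ratio at most $2\lambda/(1+\lambda)<1$.

## D Real-time observables

**Proposition 9.** *Fix $k$, $K$ and $\lambda<1$. Let $B(t)$ have weight at most $K$ and satisfy the hypotheses of Lemma 7 or Lemma 8. Observables 1 and 2 of $B(t)+s$, at times at most $T$, can be computed to accuracy $\xi\le1/(nT)$ with failure probability at most $\xi$. The time is $\mathrm{poly}(n)\,\xi^{-O(1/\sqrt{1-\lambda})}$ in the static case and $\mathrm{poly}(n/\xi)$ in the driven case.*

*Proof.* We may assume $\lambda\ge1/2$ and $T\ge1$. In the static case, every polynomial loss below has degree depending only on $k$, except for the sampling cost.

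**From propagators to resolvents.** In the static case, use Cauchy's formula for $e^{\mp it(B+s)}$ on the rectangle with corners $\pm5\pm i/T$. Deleting the points with $|\operatorname{Im}z|<\eta$ costs $O(\eta)$, since they are far from the spectrum. Take $\eta$ a small multiple of $\xi$, and replace the integral by a Riemann sum with polynomially many points.

In the driven case, divide $[0,T]$ into $L$ steps of length $\Delta$. Let $B_j=B(j\Delta)$, let $S$ be the $L\times L$ lower shift, and put
$$D=\frac i\Delta(I-S)+i\eta,\qquad\eta=1/T .$$
Then $\operatorname{Im}D\ge\eta$, and forward substitution gives
$$\mathbf R_{l1}=-i\Delta\prod_{j=l}^{1}\big(1+\Delta\eta+i\Delta(B_j+s)\big)^{-1}.$$
Up to the known factor $-i\Delta e^{-\eta l\Delta}$, this is $U(l\Delta)$ with error $O(\Delta(T+p))$, where $p$ is the number of pieces of the spike. An inverse-polynomial $\Delta$ suffices. Blocks are selected by including matrix units of $M_L$ in the $\mathbf A_j$.

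In both cases it remains to compute polynomially many chains $M_{[1,k']}$, with $k'=O(k)$, against $\rho$.

**Sampling.** Suppose each $\omega_j$ is known to within a small inverse polynomial $\varsigma$. Consider a product of boundedly many factors, each a matrix $(\omega_j-\mathbf B)^{-1}$, a known matrix in $M_L$ of polynomial norm, or a Pauli operator.

Truncate each inverse at degree $d$, using (16) or (17). These series still converge at comparable rates within distance $\varsigma$ of the true $\omega_j$. For inverse-polynomial error, we can take $d=O(\log(1/\xi)/\sqrt{1-\lambda})$ in the static case and $d=O_\lambda(\log(n/\xi))$ in the driven case.

Write $\mathbf B=\sum_\alpha\mathbf b_\alpha\otimes W_\alpha$ with diagonal $\mathbf b_\alpha\in M_L$. Sample each occurrence of $\alpha$ with probability proportional to $\|\mathbf b_\alpha\|$, and sample a basis state from $\rho$, or uniformly for a trace. The $L\times L$ matrices are multiplied exactly, and the word in the $W_\alpha$ is evaluated by following the basis state.

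The absolute coefficient sum of $T_j$ is at most $3^j$, and $\|\omega^{-1}\|=O(1)$ in the driven case. The resulting unbiased estimator is thus bounded by a polynomial times $(C(K+1))^{O(kd)}$. Hoeffding's inequality gives the claimed cost for any inverse-polynomial error and failure probability.

**Finding $\omega$.** Let $\omega_y$ be the solution at $D+iy$. For polynomially large $y$, it is within $1/y$ of $D+iy$. We follow it down to $y=0$.

By (12), both $\|\Phi'(\omega_y)^{-1}\|$ and $\|d\omega_y/dy\|$ are at most $2\eta^{-2}$. Within distance $\eta/2$ of $\omega_y$, we have $\|\Phi''\|\le16\eta^{-3}$. So for $\varsigma\le c\eta^5$, a Newton step from distance at most $\varsigma$ lands within $\varsigma/2$ of $\omega_y$. This remains true if $\Phi$ and $\Phi'$ are evaluated with error $c\eta^2\varsigma$.

We can then decrease $y$ by $\eta^2\varsigma/4$ and repeat. There are polynomially many steps. Each evaluation is made within $\varsigma$ of the true path, so the sampling procedure supplies it.

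**Chains.** By (11), $M_{[i,j]}$ is a bounded sum of products of the matrices $M_l$, $\mathbf A_l$ and $\tau(M_{[i',j']})$. We find the last of these in order of increasing $j'-i'$. Applying $\tau$ to (11) gives a linear equation with operator $\mathcal S_{i'j'}$ whose other terms are already known. By (12), each of these boundedly many solves loses only a polynomial factor in accuracy. ∎

*Proof of Theorem 3(a), and of Theorem 1 for observables 1 and 2.* We allow total duration $T\le m^{2/9}$, which Appendix E will need. Then $T^2/\sqrt m\le m^{-1/18}$. By Theorem 4 and Chebyshev's inequality, there is a constant $r$, with $(3m)^r\le(m/\varepsilon\delta)^{O(1)}$, for which $\hat F_r$ is within $\varepsilon/2$ of $F(H)$ with probability $1-\delta/3$.

After rescaling time, $F_R$ is an observable of $B_R+s$, where
$$B_R=\frac{\lambda Q+H_R}{\sqrt{1-|R|/m}} .$$
Except with probability $m4^{-n}$, no $P_i$ is the identity, so every $B_R$ is traceless. For $|R|\le r$, it differs from $\lambda Q$ by $o(1)$ in operator norm, and its weight is at most $K+1$. Lemma 7 or Lemma 8 therefore applies with $\lambda+o(1)$ in place of $\lambda$. Apply Proposition 9 with $\xi=\varepsilon\delta/(3m)^{r+2}$.

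The fields (3) have $K\le3$ and $\|Q(t)\|_2\le w^{-1/2}$, so they are covered. ∎

## E Thermal observables

Fix a static $B=\lambda Q$ with $\lambda<1$, and write $z_\beta(X)=\tau(e^{-\beta(B+X)})$. Let $\mu$ be the spectral distribution of $B+s$. In this appendix constants may depend on $\lambda$.

**Lemma 10.** *There is a number $E_-$ such that, for all $0\le\beta\le2m^{1/5}$,*
$$\mathbb E\,z_\beta(H)\le Ce^{-\beta E_-},\qquad\mathbb E\,z_\beta(H)^{-1}\le C(1+\beta)^{3/2}e^{\beta E_-}.$$

*Proof.* **The free edge.** We treat the upper edge; the lower one follows on replacing $B$ by $-B$. The function $\tau((x-B)^{-2})$ decreases for $x>\lambda$. It is at least one at $x=1$, by Jensen's inequality, and at most one at $x=2$. So $\Phi'(\omega_+)=0$ for some $\omega_+\in[1,2]$, and $\Phi'>0$ beyond $\omega_+$. On $[1,3]$, $\Phi''$ lies between two positive constants.

Put $E_+=\Phi(\omega_+)$. The inverse of $\Phi$ continues $\omega(z)$ analytically to $(E_+,\infty)$ with real values. Hence $\mu$ has no mass there, and for small $\kappa>0$,
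$$I(\kappa):=\int\frac{d\mu(x)}{(E_++\kappa-x)^2}=\omega'(E_++\kappa)-1\asymp\kappa^{-1/2}.$$
Splitting the integral at $E_+-y$ gives $I(\kappa)\le\kappa^{-2}\mu([E_+-y,E_+])+4I(y)$. Taking $\kappa$ to be a small multiple of $y$ shows that $\mu([E_+-y,E_+])\ge cy^{3/2}$ for $y\le1$. Let $E_-$ be the corresponding lower edge.

**The Gaussian model.** We use Theorem 2.1 of [19]. For $B+G$ it implies that, with probability more than $1/2$, the spectrum lies within $CN^{-1/4}n^{3/4}$ of the support of $\mu$. The median of $z_\beta(G)$ is therefore at most $2e^{-\beta E_-}$.

Next take a smooth bump of width $1/(1+\beta)$ at $E_-$, and apply Lemma 5 to its Fourier representation. The error is $O((1+\beta)^3/N)$, so
$$\mathbb Ez_\beta(G)\ge c(1+\beta)^{-3/2}e^{-\beta E_-}.$$
The function $\log z_\beta(G)$ is $(\beta/\sqrt N)$-Lipschitz in the $g_P$. By Gaussian concentration, $\mathbb Ez_\beta(G)^{\pm1}$ is at most twice the corresponding power of the median. Both bounds of the lemma follow for $G$.

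**The sparse model.** Let $\Psi=z_\beta^{\pm1}$. Duhamel's formula and Hölder's inequality give
$$|\Psi^{(4)}(X)[V,V,V,V]|\le C\beta^4\|V\|^4\,\Psi(X),\qquad|\log\Psi(X+V)-\log\Psi(X)|\le\beta\|V\| .$$
Three moments of $J_iP_i$ and $G$ agree, and $\beta/\sqrt m\le1$. Replacing one Gaussian term by a Pauli term therefore multiplies $\mathbb E\Psi$ by at most $1+C\beta^4/m^2$. After $m$ replacements, the total factor is $e^{C\beta^4/m}=O(1)$. ∎

*Proof of Theorem 1 for observables 3.* Write $z_b=z_b(H)$. Consider the $O(\log m)$ values $b=2^{-j}\beta$, down to the first one below $1/(4\sqrt m)$. By Lemma 10 and Markov's inequality, with probability $1-\delta/2$ all of them satisfy

$$z_b^2\le z_{2b}\le\Theta z_b^2,\qquad\Theta=(m/\delta)^{O(1)} . \tag{18}$$

At the smallest value, $z_b$ is within a factor of two of $1$. We now double $b$ repeatedly. An estimate of $z_{b/2}$ within a factor of two gives, by (18), a number $\hat z\in[z_b/(16\Theta),z_b]$. Put
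$$\mathsf w=\vartheta\,e^{-bH_\lambda}/\hat z,\qquad\vartheta=\varepsilon/(200\Theta^2).$$
Then $\vartheta\le\tau(\mathsf w)\le16\Theta\vartheta$. For any unitary $Y$,
$$|\tau(Y\mathsf w)-\tau(Y\mathsf we^{-\mathsf w})|\le\tau(\mathsf w^2)\le\Theta\,\tau(\mathsf w)^2\le\tfrac{\varepsilon}{12}\,\tau(\mathsf w).$$

Mellin inversion gives
$$\mathsf we^{-\mathsf w}=\frac1{2\pi}\int_{\mathbb R}\Gamma(1+iu)\,\mathsf w^{-iu}\,du ,$$
and $\mathsf w^{-iu}$ is a known phase times $e^{iubH_\lambda}$. The gamma function decays exponentially in $|u|$. We may thus truncate to $|u|=O(\log m)$ and use a fixed grid of polynomial size.

Take $Y=I$ or $Y=A_1(t_1)\cdots A_k(t_k)$. Each grid value $\tau(Ye^{iubH_\lambda})$ is an experiment independent of $H$, of duration at most $m^{2/9}$. Appendix D computes all of them, with a union bound, accurately enough to give $\tau(Y\mathsf w)$ within $\varepsilon\tau(\mathsf w)/6$.

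The choice $Y=I$ gives $z_b$ to relative error $\varepsilon/6$, which allows the next doubling. At $b=\beta$, the ratio $\tau(Y\mathsf w)/\tau(\mathsf w)$ is the thermal correlation function. ∎

# Part III. At and above the threshold

## F Static spikes

We prove Theorem 2.

**The spike.** Let $\mathcal C=U_L\cdots U_1$ consist of two-qubit gates and diagonal unitaries, where $L\ge4$ is a power of two. Define
$$W=\sum_{j=0}^{L-1}|j+1\bmod L\rangle\langle j|\otimes U_{j+1},\qquad Q_{\mathcal C}=\frac{W+W^\dagger}2,\qquad Q=\Pi\otimes Q_{\mathcal C}+(I-\Pi)\otimes Z .$$
Here $Z$ acts on one further qubit, and $\Pi$ projects a flag register onto its all-zero state. Let $p=\tau(\Pi)$. All other qubits are idle. The spike $Q$ is traceless and 8-sparse, with norm at most one.

Let $\langle\cdot\rangle$ denote either the all-zero matrix element or the normalized trace. We have $T_j(Q_{\mathcal C})=(W^j+W^{-j})/2$, and $\langle W^j\rangle$ vanishes unless $L$ divides $j$. Taking $v=ie^u$ in (16), so that $\omega_0=i\lambda\sinh u$, gives

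$$\big\langle(\omega_0-\lambda Q_{\mathcal C})^{-1}\big\rangle=\frac1{i\lambda\cosh u}\Big(1+2\sum_{q\ge1}\xi^q\operatorname{Re}\langle\mathcal C^q\rangle\Big),\qquad\xi=e^{-uL}. \tag{19}$$

For bounded $u$ and small $\xi$, an estimate of (19) within $\xi^2$ determines $\operatorname{Re}\langle\mathcal C\rangle$ within $O(\xi)$.

**Reaching $\omega_0$.** For the Pauli spike alone, (6) sends $\omega_0$ to $z_0=i\eta$, where
$$\eta=\lambda\sinh u\,\big(1-(\lambda\cosh u)^{-2}\big).$$
Suppose $0<\eta\le1$, and choose $p$ to be a sufficiently small constant multiple of $\xi^2\eta^5$.

For the spike $Q$, the point $z_1=\Phi(\omega_0)$ is within $2p/\eta\le\eta/2$ of $z_0$. By uniqueness, $\omega(z_1)=\omega_0$. Between $z_0$ and $z_1$ we have $|\omega'|\le5/\eta^2$. So $\omega_*=\omega(z_0)$ is within $10p/\eta^3$ of $\omega_0$. Replacing $\omega_0$ by $\omega_*$ changes (19) by at most $10p/\eta^5\le\xi^2/2$.

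Suppose we know the free amplitudes of $X=\lambda Q+s$ within $\varepsilon'$, on a grid of spacing $\varepsilon'$ up to time $T=\eta^{-1}\log(1/\varepsilon')$. The identity
$$(i\eta-X)^{-1}=-i\int_0^\infty e^{-\eta t}e^{-itX}dt$$
then gives $\langle M(z_0)\rangle$ within $O(\varepsilon'/\eta)$.

For the return amplitude, $\langle M(z_0)\rangle$ is the desired matrix element of $(\omega_*-\lambda Q_{\mathcal C})^{-1}$. For the spectral amplitude, it is $g=g(z_0)$. This determines $\omega_*=z_0-g$, and then
$$\tau\big((\omega_*-\lambda Q_{\mathcal C})^{-1}\big)=\frac1p\Big(g-\frac{(1-p)\,\omega_*}{\omega_*^2-\lambda^2}\Big),$$
with error $O(\varepsilon'/(p\eta^3))$. In both cases, $\varepsilon'=c\,\xi^4\eta^8$ suffices for a small constant $c$.

By Theorem 4 with $r=0$, the amplitude of a random instance is within $O(T^2/\sqrt m)$ of the free amplitude with probability $0.99$. Suppose this error, and the accuracy of an average-case algorithm, are both at most $\varepsilon'/2$. The median of logarithmically many runs on fresh instances then gives each free amplitude within $\varepsilon'$.

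**Part (a).** Let $\lambda\ge1$ and let $\xi$ be inverse-polynomial. Pad the circuit so that $u=\log(1/\xi)/L$ is small. Then
$$1\ge\eta\ge\sinh u\tanh^2u\ge u^3/2 .$$
So $T$ and $1/\varepsilon'$ are polynomial in $L/\xi$. Taking $n$ to be a sufficiently large polynomial in $L/\xi$ meets all the conditions.

Estimating $\operatorname{Re}\langle0|\mathcal C|0\rangle$ is BQP-hard, as one sees from $\mathcal C=V^\dagger Z_1V$. Estimating $\operatorname{Re}\tau(\mathcal C)$ to inverse-polynomial error is DQC1-hard [22].

**Part (b).** Let $\lambda<1$ be close to one, and take $u=2\operatorname{arccosh}(1/\lambda)\le4\sqrt{1-\lambda}$. Then $\eta\in(0,1]$ is a constant. Choose the largest power of two $L$ for which $\varepsilon'\ge2\varepsilon$. For large $n$, we have $L\ge\log(1/\varepsilon)/(9u)$, so $\xi\to0$. Also $T=O(\log m)$, so $T^2/\sqrt m=o(\varepsilon)$.

Let $\mathcal C$ be the Forrelation circuit on $\nu=\lfloor(L-2)/3\rfloor$ qubits, padded with identities. It has $3\nu$ Hadamard gates and two diagonal oracles. Estimating $\langle0|\mathcal C|0\rangle$ to a small constant error needs $\Omega(2^{\nu/2}/\nu)$ classical queries [23].

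A query to $Q$ uses $O(1)$ oracle queries, and the reduction makes at most $\varepsilon^{-2}$ calls to the algorithm. So the algorithm needs at least $\varepsilon^{2-c/\sqrt{1-\lambda}}$ queries for an absolute $c>0$. This proves the claim for $\lambda_0$ close enough to one. ∎

## G Single-qubit fields

We prove Theorem 3(b), first in the free model. Constants may depend on $\lambda>1$.

### G.1 The protected subspace

The circuit acts on $d\le2\sqrt w$ *data* qubits, including qubit 1. On the other $w-d$ field qubits, called *anchors*, set $\vec b_j=\hat z$ at all times. The anchors contribute
$$B_0=\frac\lambda w\sum_{\text{anchors}}Z_j .$$
Let $\mathcal D\subset\mathbb C^N$ be the subspace in which all anchors are zero. On it, $B_0$ equals $x_0=\lambda-o(1)$. The data field $V$ will act on at most two qubits at a time, so $\|V\|\le2\lambda/w$.

Let $\theta=w^{-1/4}$, and let $\Pi$ be the spectral projector of $B_0$ on $[-\theta,\theta]$. Hoeffding's inequality gives $\tau(I-\Pi)\le2e^{-c\sqrt w}$. Replace $\ell$ by the operator $\ell'$ that prepends $\Omega=\Pi/\sqrt{\tau(\Pi)}$, and put $s'=\ell'+\ell'^\dagger$. Since $\|s-s'\|\le e^{-c'\sqrt w}$, this changes the evolution by $o(1)$ over any time polynomial in $w$.

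Let $\mathcal F'$ be the Fock space over $\Pi\mathcal E$. The subspace $\mathcal F'\otimes\mathcal D$ is now invariant and contains the initial state. On the eigenspace of $V$ with eigenvalue $v$, the Hamiltonian acts as $X_{V,x_0+v}$, where
$$X_{V,x}=s'+\tilde B_0+\tilde V+xP_0\quad\text{on }\mathcal F',\qquad\|\tilde B_0+\tilde V\|\le2\theta .$$

Let $\mu_V$ be the law of $B_0+V$ in the state $\Omega$. It is an explicit truncated binomial law, convolved with the spectral law of $V$.

Split off the last tensor factor of $\mathcal F'$. This identifies the compression of $X_{V,x}$ to the complement of the vacuum with a direct sum of operators $X_{V,y}$, where $y$ has law $\mu_V$ in $\Omega$. The Schur complement formula gives

$$\langle\mathrm{vac}|(z-X_{V,x})^{-1}|\mathrm{vac}\rangle=\frac1{\omega_V(z)-x},\qquad z=f_V(\omega_V(z)), \tag{20}$$

where
$$f_V(x)=x+\int\frac{d\mu_V(y)}{x-y}.$$

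For $x>1$, the operator $s'+xP_0$ has the eigenvalue $x+1/x>2$. For $x=\lambda+o(1)$, the operator $X_{V,x}$ therefore has an eigenvalue $\lambda+1/\lambda+o(1)$. Since $P_0$ has rank one, this eigenvalue is simple and the remaining spectrum lies in $[-2-2\theta,2+2\theta]$.

The eigenvector overlaps the vacuum, so the eigenvalue is a pole of (20). It follows that the eigenvalue is $f_V(x)$, and the squared overlap is $f_V'(x)$. Uniformly in this range,

$$f_V'=1-\lambda^{-2}+o(1),\qquad f_V''=2\lambda^{-3}+o(1). \tag{21}$$

### G.2 Gates

Let $\varphi$ be the top eigenvector of $X_0:=X_{0,x_0}$, with vacuum overlap $\alpha=f_0'(x_0)^{1/2}$. The spectral gap is a positive constant. So the top eigenvector of each $X_{V,x_0+v}$ is within $O(1/w)$ of $\varphi$. A constant pulse $V$ of any duration $t$ therefore acts on unit vectors $\psi\in\mathcal D$ as

$$\varphi\otimes\psi\ \longmapsto\ \varphi\otimes e^{-itf_V(x_0+V)}\psi+O(1/w). \tag{22}$$

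For $V=\frac\lambda w\,\hat b\cdot\vec\sigma_j$, we have $f_V(x_0+V)=c_0+c_1\,\hat b\cdot\vec\sigma_j$, with $c_1\asymp1/w$ by (21). This gives any single-qubit gate in time $O(w)$.

For $V=\frac\lambda w(Z_i+Z_j)$, we have
$$f_V(x_0+V)=c_0+c_1(Z_i+Z_j)+c_2Z_iZ_j ,$$
where, again by (21),
$$c_2=\tfrac14\Big[f_V\big(x_0+\tfrac{2\lambda}w\big)-2f_V(x_0)+f_V\big(x_0-\tfrac{2\lambda}w\big)\Big]\asymp w^{-2}.$$
A pulse of duration $\pi/(4c_2)$, followed by two single-qubit pulses, gives CZ. All coefficients are explicit finite sums that do not involve $H$.

The circuit takes $O(\sqrt w)$ pulses and time $O(w^{5/2})$. By (22), the total error is $O(w^{-1/2})$.

### G.3 Readout

The initial state is $\alpha\,\varphi\otimes|0^n\rangle$ plus a vector orthogonal to $\varphi\otimes\mathcal D$. By (22) and unitarity, the state after the pulses is, up to a global phase,
$$\Psi=\alpha\,\varphi\otimes\mathcal C|0^n\rangle+\chi+o(1),\qquad\chi\perp\varphi\otimes\mathcal D .$$
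We now set $V=0$ for time $w$. The observable $Z_1$ acts as $P_0\otimes Z_1+\tilde Z_1\otimes I$, and we treat the two terms separately.

We use Kato's theorem [24]: if $X$ is self-adjoint and $\|A(z-X)^{-1}A^\dagger\|\le C$ for all non-real $z$, then

$$\int_{\mathbb R}\|Ae^{-itX}\psi\|^2\,dt\le2C\|\psi\|^2 . \tag{23}$$

**The vacuum term.** Take $A=P_0(I-|\varphi\rangle\langle\varphi|)$. By (20), the quantity to be bounded is
$$\frac1{\omega_0(z)-x_0}-\frac{\alpha^2}{z-f_0(x_0)},$$
where $\omega_0$ now denotes $\omega_V$ at $V=0$.

Away from $[-2-2\theta,2+2\theta]$, this is bounded because it is the Cauchy transform of a measure on that interval. Near the interval, $|z-f_0(x_0)|\ge c$. Since $z=f_0(\omega_0(z))$ and $f_0$ is Lipschitz near $x_0$, also $|\omega_0(z)-x_0|\ge c'$.

By (23), the time average of $\|P_0e^{-itX_0}\chi\|$ is $O(w^{-1/2})$. The first term thus contributes $\alpha^4\langle0|\mathcal C^\dagger Z_1\mathcal C|0\rangle+o(1)$.

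**The remaining term.** Let $\mathcal W\subset\mathcal F'$ be the closed span of tensors whose first factor has zero partial trace over qubit 1. The operator $\tilde Z_1$ maps $\mathcal W^\perp$ into $\mathcal W$. Hence $|\langle\psi|\tilde Z_1|\psi\rangle|\le2\|P_{\mathcal W}\psi\|$ for unit vectors $\psi$.

Let $\mathcal F''$ be the Fock space over the matrices $\Pi f(B_0)$, with $f$ any function. Concatenation embeds $\mathcal F''\otimes\mathcal W$ isometrically in $\mathcal F'$, because these matrices are orthogonal to all matrices with zero partial trace over qubit 1.

Since $\ell'^\dagger\mathcal W=0$ and $\tilde B_0\mathcal W\subseteq\mathcal W$, the image is invariant under $X_0$. There $X_0$ acts as a direct sum of the operators $X_{0,y}$, restricted to $\mathcal F''$, with $|y|\le\theta$. By (20),
$$P_{\mathcal W}(z-X_0)^{-1}P_{\mathcal W}=(\omega_0(z)-\tilde B_0)^{-1}P_{\mathcal W}.$$
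As in (10), $\int|\omega_0(z)-y|^{-2}d\mu_0(y)<1$, so $|\omega_0(z)|\ge1-\theta$. The right side therefore has norm at most $2$. By (23), the second term has time average $O(w^{-1/2})$.

Since $\alpha^2=1-\lambda^{-2}+o(1)$, the formula of Theorem 3(b) holds in the free model, uniformly in the circuit.

### G.4 Transfer to typical instances

The time-averaged magnetization is an experiment of duration $T=O(w^{5/2})$, and $m\ge w^{15}$. By Theorem 4 with $r=0$, its mean over $H$ is within $o(1)$ of its free value. By Lemma 6, it deviates from its mean by more than $1/w$ with probability at most
$$4e^{-cw^3}+Cw^72^{-n}.$$
There are $e^{O(\sqrt w\log w)}$ circuits, and $n\ge w$. A union bound gives total failure probability at most $2^{-w/2}$.

For hardness, note that $w=n^{\Omega(1)}$, and that the time average can be replaced by an average over a grid of polynomial size. Accuracy $(1-\lambda^{-2})^2/10$ then suffices to decide any BQP problem.

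Finally, suppose $H$ is a GUE matrix. Lemma 5 controls the mean, and the experiment is $(T/\sqrt N)$-Lipschitz in the $g_P$. Gaussian concentration gives the same conclusion. ∎
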